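# The spectrum of Gaussian one-pair semiseparable matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Random matrices are the usual test inputs for structured matrix algorithms, classical and quantum, but their spectral laws are seldom known in closed form. We study the real symmetric $N\times N$ one-pair semiseparable matrix $S_{kl}=u_{\min(k,l)}v_{\max(k,l)}$ whose $2N$ generator entries are independent standard Gaussians.

This ensemble turns out to be exactly solvable. For every $N$, the joint density of the eigenvalues is an explicit product of $N$ Bessel functions. The number of eigenvalues above a fixed positive level is a rounded sum of $N$ independent, identically distributed variables.

As $N\to\infty$, the empirical spectral distribution tends to the law with characteristic function $1/(1+|s|)$, the norm is asymptotic to $2N/\pi$ in probability, and the condition number divided by $N^2\ln N$ has a Fréchet limit. With high probability, the eigenvectors pass from localized to delocalized at $|\lambda|=\sqrt N$, up to logarithmic factors. We deduce the typical loss in scaling of a recent quantum block encoding on these inputs.

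## 1 Introduction

The cost of a matrix algorithm often depends on spectral quantities that cannot be read off its input. This is especially true in quantum linear algebra. A block encoding of $S$ is a unitary whose leading block is $S/\alpha$. Its quality is measured by $\alpha/\|S\|$, and the cost of the linear solvers built on it is governed by $\alpha\|S^{-1}\|$. To interpret a test on random inputs, one needs the spectrum of those inputs.

Antonioli, Boito, Del Corso and Porcelli [1] recently constructed a block encoding for one-pair semiseparable matrices and tested it on matrices with independent Gaussian generators. They fit a straight line to the average norm, after scaling the generators to unit maximum norm, and they report condition numbers from about $10^3$ to $10^6$ at $N=128$. Their experiments raise a basic question: *what is the spectrum of a one-pair matrix with Gaussian generators?*

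For unstructured Gaussian matrices, such questions have exact answers [10]. Much less is known for structured matrices defined by $\mathcal O(N)$ independent parameters. Random symmetric Toeplitz and Hankel matrices have limiting spectral distributions [7], for which no closed form is known (see [3]). The tridiagonal models of Dumitriu and Edelman [9] have explicit joint eigenvalue densities, with entry laws that vary along the diagonal. Several disordered chains with identically distributed coefficients have an explicit limiting density of states; see the review [8].

The closest earlier work is that of Bogomolny, Giraud and Schmit [5]. They put Gibbs measures on Lax matrices of integrable particle systems and obtain joint eigenvalue densities by integrating out the angle variables. For the hyperbolic Calogero–Moser system, whose random positions interact, they find a density containing a product of Bessel functions $K_0$ [5, eq. (22)].

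We know of no earlier analysis of the Gaussian one-pair ensemble. We prove that, for every $N$, its ordered eigenvalues have density

$$
\frac1{\pi^N}\prod_{j=1}^N K_0\!\left(\frac{|\lambda_j|^N}{\prod_{k\ne j}|\lambda_j-\lambda_k|}\right).
$$

Thus a structured ensemble with independent, identically distributed parameters has a closed joint eigenvalue law. We also show that the eigenvalue count at a fixed positive level is a rounded random walk. We then determine the limiting spectral distribution, the norm, the limit law of the condition number, and the localization threshold of the eigenvectors up to logarithmic factors. In particular, the normalized average norm plotted in [1] is asymptotic to $N/(\pi\ln N)$.

Sections 2 and 3 collect definitions and tools. Section 4 derives the joint density, and Section 5 treats the counting function. The norm and condition number are studied in Section 6 and the eigenvectors in Section 7. Section 8 returns to block encodings.

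Several ideas are adapted from earlier work. The plan of Section 4 follows [5]. One-pair matrices occur as Lax matrices of peakons [4, 16], and the poles and residues of a rational function are familiar coordinates for such systems and for the Toda lattice [11]. We give a direct proof of the volume identity we need, for generators of arbitrary signs. Section 5 uses the Prüfer phase and the isotropy of transfer matrices, both standard for disordered chains [8]. Section 7 estimates an eigenfunction correlator in the spirit of Kunz and Souillard [13], and its $\sqrt N$ threshold parallels the one found by Matsuda and Ishii [14] for harmonic chains. The new results are Theorems 7, 9 and 11–15.

## 2 Gaussian one-pair matrices

**Definition 1.** For $u,v\in\mathbb R^N$, the *one-pair matrix* $S=S(u,v)$ is the symmetric matrix with $S_{kl}=u_kv_l$ for $1\le k\le l\le N$. We call $S$ *Gaussian* if the $2N$ entries of $u$ and $v$ are independent standard normal variables.

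We write $\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues, $x_1,\dots,x_N$ for orthonormal eigenvectors, and $x_j(k)$ for the $k$-th entry of $x_j$. Norms are Euclidean or spectral. Since $S(u,-v)=-S(u,v)$, a Gaussian $S$ has the same law as $-S$. We refer to this fact as *symmetry*.

For $y,y'\in\mathbb R^2$ let $y\wedge y'=\det[y,y']$, and let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Then $y\wedge Jy'=y^Ty'$ and $(Jy)^Ty'=y\wedge y'$. Put

$$
w_k=(u_k,v_k)^T,\qquad w_0=(0,1)^T,\qquad w_{N+1}=(1,0)^T,\qquad \delta_k=w_{k+1}\wedge w_k .
$$

Let $\Omega\subset\mathbb R^{2N}$ be the set of generators with $\delta_0,\dots,\delta_{N-1}\neq0$. It is open, and its complement has measure zero.

The following description of the inverse is classical [12].

**Proposition 2.** *If $\delta_0,\dots,\delta_N\ne0$, then $S^{-1}$ is the symmetric tridiagonal matrix $T$ with*

$$
T_{kk}=\frac{w_{k+1}\wedge w_{k-1}}{\delta_{k-1}\delta_k},\qquad T_{k,k+1}=-\frac1{\delta_k}.
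$$

*Proof.* The linear relation among three plane vectors reads $(w_{k+1}\wedge w_{k-1})w_k=\delta_kw_{k-1}+\delta_{k-1}w_{k+1}$. Hence the expression $-f_{k-1}/\delta_{k-1}+T_{kk}f_k-f_{k+1}/\delta_k$ vanishes for $f=u$ and $f=v$, extended to the indices $0$ and $N+1$.

Column $l$ of $S$ is given by $f_k=u_kv_l$ for $k\le l$ and $f_k=u_lv_k$ for $k\ge l$, with $f_0=f_{N+1}=0$. For this $f$ the expression vanishes when $k\ne l$. When $k=l$ it equals $1$, because $f_{l+1}=u_{l+1}v_l-\delta_l$. ∎

Our main tool is a recurrence for a pair of polynomials $Y_k(\lambda)=(P_k(\lambda),Q_k(\lambda))^T$:

$$
Y_0=(1,0)^T,\qquad g_k=w_k^TY_{k-1},\qquad Y_k=(\lambda I+Jw_kw_k^T)Y_{k-1}=\lambda Y_{k-1}+g_kJw_k. \tag{1}
$$

The polynomial $P_k$ is monic of degree $k$, and $\deg Q_k<k$. We have $g_1(0)=\delta_0$ and $g_k(0)=-\delta_{k-1}g_{k-1}(0)$ for $k\geq2$. So $\Omega$ is exactly the set where all $g_k(0)$ are nonzero.

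Write $P=P_N$ and $Q=Q_N$. Let $X(\lambda)$ be the vector with entries $X_k=\lambda^{N-k}g_k(\lambda)$.

**Proposition 3.** *For all $u,v$ we have*

$$
(\lambda I-S)X=Pu,\qquad u^TX=Q,\qquad v^TX=\lambda^N-P, \tag{2}
$$

$$
\|X(\lambda)\|^2=P'(\lambda)Q(\lambda)-P(\lambda)Q'(\lambda)\qquad(\lambda\in\mathbb R). \tag{3}
$$

*Proof.* By (1), $\lambda^{N-k}Y_k-\lambda^{N-k+1}Y_{k-1}=X_k\,(-v_k,u_k)^T$. Summing gives, for $1\le k\le N+1$,

$$
\lambda^{N-k+1}P_{k-1}=P+\sum_{l\ge k}v_lX_l,\qquad \lambda^{N-k+1}Q_{k-1}=\sum_{l<k}u_lX_l .
$$

The cases $k=1$ and $k=N+1$ give the last two identities in (2). For $k\le N$, multiplying the two equations by $u_k$ and $v_k$ and adding gives $\lambda X_k=Pu_k+(SX)_k$.

It follows that $X(\mu)^T(\lambda I-S)X(\lambda)=P(\lambda)Q(\mu)$. Subtract the same identity with $\lambda$ and $\mu$ exchanged, divide by $\lambda-\mu$, and let $\mu\to\lambda$ to obtain (3). ∎

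## 3 Bezoutians and probabilistic tools

**Bezoutians.** Let $\mathcal A_n$ be the set of real polynomial pairs $Y=(p,q)^T$ with $p$ monic of degree $n$ and $\deg q<n$. We identify it with $\mathbb R^{2n}$ through the free coefficients. The Bezoutian $\operatorname{Bez}(Y)$ is the symmetric $n\times n$ matrix defined by

$$
\beta_Y(\lambda,\mu)=\frac{Y(\lambda)\wedge Y(\mu)}{\lambda-\mu}=\sum_{k,l=0}^{n-1}\operatorname{Bez}(Y)_{kl}\,\lambda^k\mu^l .
$$

Let $\mathcal A_n^+$ be the subset where $\operatorname{Bez}(Y)$ is positive definite. By convention $\mathcal A_0^+=\{Y_0\}$, and the empty determinant is $1$. The next criterion goes back to Hermite.

**Lemma 4.** *A pair $Y\in\mathcal A_n$ lies in $\mathcal A_n^+$ if and only if $p$ has $n$ distinct real roots $t_j$ and $p'(t_j)q(t_j)>0$ for all $j$. In that case $\det\operatorname{Bez}(Y)=\prod_j|q(t_j)|$.*

*Proof.* Let $Y\in\mathcal A_n^+$. A nonreal root $t$ of $p$ would give $\beta_Y(t,\bar t)=0$, contradicting positive definiteness. At a real root, $p'(t)q(t)=\beta_Y(t,t)>0$, so the root is simple.

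If the roots are real and distinct, let $V=(t_j^{\,k})$ be their Vandermonde matrix. Then $V\operatorname{Bez}(Y)V^T=\operatorname{diag}(p'(t_j)q(t_j))$ and $(\det V)^2=\prod_j|p'(t_j)|$. This gives the converse and the determinant. ∎

**Two integrals.** For $c>0$, with $K_0$ the modified Bessel function of the second kind,

$$
\int_0^\infty e^{-(r+c^2/r)/2}\,\frac{dr}r=2K_0(c),\qquad \int_{\mathbb R}e^{-(s^2+c^2/s^2)/2}\,ds=\sqrt{2\pi}\,e^{-c}. \tag{4}
$$

**Poisson approximation** [2, Theorem 1]. Suppose that each of the events $E_1,\dots,E_n$ is independent of the family of those whose index differs from its own by more than one. Then, with sums over ordered pairs,

$$
\Big|\mathbb P(\text{no }E_k\text{ occurs})-e^{-\sum_k\mathbb P(E_k)}\Big|\le\sum_{|k-l|\le1}\mathbb P(E_k)\mathbb P(E_l)+\sum_{|k-l|=1}\mathbb P(E_k\cap E_l). \tag{5}
$$

**Bernstein's inequality** [17, Theorem 2.8.1]. Let $\eta_1,\dots,\eta_n$ be independent, with each $|\eta_k|$ at most $b$ times a standard exponential variable. There is an absolute constant $c_*>0$ such that, for $s>0$,

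$$
\mathbb P\Big(\Big|\sum_k(\eta_k-\mathbb E\eta_k)\Big|\ge s\Big)\le2\exp\Big(-c_*\min\Big\{\frac{s^2}{nb^2},\frac sb\Big\}\Big). \tag{6}
$$

**Markov's polynomial inequality** [6, Section 5.1]. On an interval of length $\ell$, a real polynomial $p$ of degree at most $d$ satisfies $\max|p'|\le(2d^2/\ell)\max|p|$.

We write $Z_N=\mathcal O_{\mathbb P}(a_N)$ when the sequence $Z_N/a_N$ is tight.

## 4 Joint law of the eigenvalues

We transport Lebesgue measure from the generators to the polynomials $(P,Q)$, and from there to the spectral data.

### 4.1 From generators to polynomials

**Lemma 5.** *The map $\Phi:(u,v)\mapsto Y_N$ sends $\Omega$ onto $\mathcal A_N^+$, and every point of $\mathcal A_N^+$ has exactly $2^N$ preimages. On $\Omega$ we have $|\det D\Phi|=2^N\det\operatorname{Bez}(Y_N)$.*

*Proof.* Consider one step of (1). It maps $(Y,w)\in\mathcal A_{n-1}\times\mathbb R^2$ to $Z=(\lambda I+B)Y\in\mathcal A_n$, where $B=Jww^T$. Note that $w^TB=0$ and $B^2=0$. Put $g=w^TY$.

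*The Bezoutian.* Expanding $Z=\lambda Y+gJw$ and using $Y\wedge Jw=g$, we find

$$
\beta_Z(\lambda,\mu)=\lambda\mu\,\beta_Y(\lambda,\mu)+g(\lambda)g(\mu).
$$

So $\operatorname{Bez}(Z)_{00}=g(0)^2$. If this entry is nonzero, its Schur complement is $\operatorname{Bez}(Y)$. Hence $Z\in\mathcal A_n^+$ if and only if $g(0)\neq0$ and $Y\in\mathcal A_{n-1}^+$, and then

$$
\det\operatorname{Bez}(Z)=g(0)^2\det\operatorname{Bez}(Y).
$$

*The preimages.* Fix $Z\in\mathcal A_n^+$. Since $(\lambda I-B)(\lambda I+B)=\lambda^2I$, the only candidate for $Y$, given $w$, is $\lambda^{-2}(\lambda I-B)Z$. This is a polynomial exactly when $BZ(0)=0$ and $Z(0)=BZ'(0)$, and it then lies in $\mathcal A_{n-1}$. The second condition implies the first, so we must solve

$$
Z(0)=\big(w^TZ'(0)\big)Jw .
$$

We have $Z'(0)\wedge Z(0)=\beta_Z(0,0)>0$. Thus $Z(0)\ne0$, and necessarily $Jw=sZ(0)$ for a scalar $s$. The equation becomes $s^2\beta_Z(0,0)=1$, which has exactly two solutions.

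*The Jacobian.* Write $Y=\sum_k y_k\lambda^k$ and $Z=\sum_k z_k\lambda^k$, with $y_{n-1}=z_n=(1,0)^T$. Then

$$
z_k=y_{k-1}+By_k\quad(1\le k\le n-1),\qquad z_0=By_0=Bz_1 .
$$

The map $(y_0,\dots,y_{n-2},w)\mapsto(z_1,\dots,z_{n-1},w)$ is block triangular with Jacobian $1$. At fixed $z_1$, the map $w\mapsto z_0=(w^Tz_1)Jw$ has derivative $J\big((w^Tz_1)I+wz_1^T\big)$, with determinant $2(w^Tz_1)^2$. Finally, $w^Tz_1=w^Ty_0=g(0)$. So the Jacobian of the step has absolute value $2g(0)^2$.

Composing the $N$ steps gives the image and the number of preimages. It also gives $|\det D\Phi|=\prod_k2g_k(0)^2=2^N\det\operatorname{Bez}(Y_N)$. ∎

### 4.2 From polynomials to spectral data

For distinct $\lambda_1,\dots,\lambda_N$ define

$$
c_j=\frac{\lambda_j^N}{\prod_{k\ne j}(\lambda_j-\lambda_k)} .
$$

Let $\mathcal D$ be the set of $(\lambda,r)\in\mathbb R^N\times(0,\infty)^N$ with $\lambda_1>\dots>\lambda_N$.

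**Lemma 6.** *For $(u,v)\in\Omega$, the eigenvalues of $S$ are simple and are the roots of $P$, with eigenvectors $X(\lambda_j)$. The numbers $r_j=(u^Tx_j)^2$ are positive, and*

$$
\|u\|^2=\sum_jr_j,\qquad\|v\|^2=\sum_j\frac{c_j^2}{r_j}. \tag{7}
$$

*The image of Lebesgue measure on $\Omega$ under $(u,v)\mapsto(\lambda,r)$ is the measure $\prod_jd\lambda_j\,dr_j/r_j$ on $\mathcal D$.*

*Proof.* By Lemmas 4 and 5, $P$ has $N$ distinct real roots, and $P'Q>0$ at each of them. By (2) and (3), at each root $X$ is a nonzero eigenvector with $\|X\|^2=P'Q$. Therefore

$$
r_j=\frac{Q(\lambda_j)}{P'(\lambda_j)}>0,\qquad (u^Tx_j)(v^Tx_j)=\frac{\lambda_j^N}{P'(\lambda_j)}=c_j .
$$

Parseval's identity gives (7).

Let $L_j(t)=\prod_{k\ne j}(t-\lambda_k)$. By Lemma 4 and Lagrange interpolation, the formulas $P(t)=\prod_j(t-\lambda_j)$ and $Q=\sum_jr_jL_j$ define a bijection $\mathcal D\to\mathcal A_N^+$. Its derivative is block triangular, with $\partial P/\partial\lambda_j=-L_j$ and $\partial Q/\partial r_j=L_j$.

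Let $L$ be the matrix whose columns hold the coefficients of the $L_j$, and $V$ the Vandermonde matrix of the $\lambda_j$. Then $VL=\operatorname{diag}(P'(\lambda_j))$, so $|\det L|=|\det V|$. The Jacobian of the bijection thus has absolute value $(\det L)^2=\prod_j|P'(\lambda_j)|$.

By Lemma 5, the image of Lebesgue measure under $\Phi$ has density $1/\det\operatorname{Bez}(Y_N)$, because the two factors $2^N$ cancel. By Lemma 4, in the coordinates $(\lambda,r)$ this density becomes $\prod_j|P'(\lambda_j)/Q(\lambda_j)|=\prod_j1/r_j$. ∎

### 4.3 The joint density

**Theorem 7.** *Let $S$ be a Gaussian one-pair matrix of any size $N\ge1$. On $\lambda_1>\dots>\lambda_N$, its eigenvalues have density*

$$
\frac1{\pi^N}\prod_{j=1}^NK_0(|c_j|),\qquad |c_j|=\frac{|\lambda_j|^N}{\prod_{k\ne j}|\lambda_j-\lambda_k|}. \tag{8}
$$

*Given the eigenvalues, the overlaps $r_j=(u^Tx_j)^2$ are independent, and $r_j$ has density $e^{-(r+c_j^2/r)/2}/\big(2K_0(|c_j|)\,r\big)$ on $(0,\infty)$.*

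*Proof.* The generators have density $(2\pi)^{-N}e^{-(\|u\|^2+\|v\|^2)/2}$. By Lemma 6, the pair $(\lambda,r)$ has density

$$
\frac1{(2\pi)^N}\prod_{j=1}^N\frac{e^{-(r_j+c_j^2/r_j)/2}}{r_j}
$$

on $\mathcal D$. Both claims follow from the first integral in (4). ∎

**Remark 8.** For $N=1$, formula (8) is the familiar density $K_0(|\lambda|)/\pi$ of $u_1v_1$. For $N=2$, the substitution $\lambda_1=s(s-t)$, $\lambda_2=t(s-t)$ turns it into $2\pi^{-2}(s-t)^2K_0(s^2)K_0(t^2)$ on $s>t$. The integral of this function is $\Gamma(\frac14)^2\Gamma(\frac34)^2/(2\pi^2)=1$, an independent check of the constant.

Since $K_0(c)\sim\sqrt{\pi/(2c)}\,e^{-c}$ as $c\to\infty$, the density is exponentially small in the inverse gap when two eigenvalues approach a common nonzero value and the others stay fixed and nonzero. The same kind of repulsion was found in [5].

## 5 Counting the eigenvalues

### 5.1 The phase as a random walk

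Let $\lambda>0$, and identify $\mathbb R^2$ with $\mathbb C$, so that $J$ is multiplication by $\mathrm i$. The matrices in (1) have determinant $\lambda^2$, so no $Y_k(\lambda)$ vanishes. Define real numbers $a_k,b_k$ by

$$
w_k=(a_k+\mathrm ib_k)\,Y_{k-1}/|Y_{k-1}| .
$$

Then $g_k=a_k|Y_{k-1}|$, and (1) becomes

$$
Y_k=\zeta_kY_{k-1},\qquad\zeta_k=\lambda-a_kb_k+\mathrm ia_k^2 . \tag{9}
$$

The number $\zeta_k$ never lies on $(-\infty,0]$. Put $\xi_k=\arg\zeta_k\in[0,\pi)$ and $\Theta(\lambda)=\sum_{k=1}^N\xi_k$. Let $\mathcal N(\lambda)$ be the number of eigenvalues in $[\lambda,\infty)$.

**Theorem 9.** *For $(u,v)\in\Omega$ and $\lambda>0$,*

$$
\mathcal N(\lambda)=\Big\lfloor\frac12+\frac1\pi\sum_{k=1}^N\arg\big(\lambda-a_kb_k+\mathrm ia_k^2\big)\Big\rfloor .
$$

*If $S$ is Gaussian and $\lambda$ is fixed, then $a_1,b_1,\dots,a_N,b_N$ are independent standard normal variables.*

*Proof.* The function $\Theta$ is smooth on $(0,\infty)$, and by (9) it is an argument of $P+\mathrm iQ$. It tends to $0$ as $\lambda\to\infty$, because $a_k^2+b_k^2=\|w_k\|^2$ does not depend on $\lambda$. By (3),

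$$
\Theta'=\frac{PQ'-P'Q}{|Y_N|^2}=-\frac{\|X\|^2}{|Y_N|^2}, \tag{10}
$$

which is negative since $X_1=\lambda^{N-1}u_1\neq0$. So $\Theta$ maps $[\lambda,\infty)$ bijectively onto $(0,\Theta(\lambda)]$. The roots of $P$ correspond to the values in $\frac\pi2+\pi\mathbb Z$, and counting these gives the formula.

The vector $(a_k,b_k)$ is obtained by rotating $w_k$ through an angle that depends only on $w_1,\dots,w_{k-1}$. Conditionally on those vectors, it is therefore standard Gaussian. ∎

We now compute the moments of one step. Let $a,b$ be independent standard normal variables, $\zeta=\lambda-ab+\mathrm ia^2$ and $\xi=\arg\zeta$. The variable $R=(a^2+b^2)/2$ is standard exponential. Put $t=R^2/(\lambda^2+R^2)$.

**Lemma 10.** *For $\lambda>0$, the mean and variance of $\xi$ are*

$$
m(\lambda)=\mathbb E\arctan\frac R\lambda,\qquad\sigma^2(\lambda)=\operatorname{Var}\Big(\arctan\frac R\lambda\Big)+\frac12\,\mathbb E\sum_{n\ge1}\frac{t^n}{n^2}.
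$$

*Moreover,*

$$
\Big|m(\lambda)-\frac1\lambda\Big|\le\frac2{\lambda^3},\qquad\sigma^2(\lambda)\le\frac4{\lambda^2},\qquad0\le\mathbb E\ln\frac{|\zeta|}\lambda\le\frac1{\lambda^2}, \tag{11}
$$

$$
\mathbb E\frac{\lambda^2}{|\zeta|^2}=1,\qquad\mathbb E\frac\lambda{|\zeta|}\le\exp\Big(-\frac1{2\lambda^2+24}\Big). \tag{12}
$$

*Proof.* Write $a+\mathrm ib=\sqrt{2R}\,e^{\mathrm i\varphi}$. Then $\omega=e^{2\mathrm i\varphi}$ is uniform on the unit circle and independent of $R$, and

$$
\zeta=\lambda+\mathrm iR(1+\omega)=(\lambda+\mathrm iR)(1+\tau\omega),\qquad\tau=\frac{\mathrm iR}{\lambda+\mathrm iR},\qquad|\tau|^2=t<1 .
$$

As $\omega$ ranges over the closed unit disc, this expression avoids $(-\infty,0]$. So, with principal branches,

$$
\log\zeta=\log(\lambda+\mathrm iR)-\sum_{n\ge1}\frac{(-\tau\omega)^n}n .
$$

Given $R$, the terms of the series are centred and orthogonal. This yields $m$ and $\sigma^2$, and also $\mathbb E\ln(|\zeta|/\lambda)=\frac12\mathbb E\ln(1+R^2/\lambda^2)$. The bounds (11) follow from $\mathbb ER^n=n!$ and from the inequalities $x-x^3/3\le\arctan x\le x$, $\ln(1+x)\le x$ and $\sum t^n/n^2\le2R^2/\lambda^2$.

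Next, $\lambda/|\zeta|=(1-t)^{1/2}/|1+\tau\omega|$. Parseval's identity for $(1+\tau\omega)^{-1}$ gives the first part of (12).

For the second part, write $(1-x)^{-1/2}=\sum d_nx^n$ and $(1-x)^{-1/4}=\sum e_nx^n$. Since $(n+\frac12)^2\le(n+\frac14)(n+1)$, induction gives $d_n^2\le e_n$. Parseval's identity for $(1+\tau\omega)^{-1/2}$ then gives

$$
\mathbb E\big[\lambda/|\zeta|\ \big|\ R\big]=(1-t)^{1/2}\sum_nd_n^2t^n\le(1-t)^{1/4}\le1-\frac t4 .
$$

Finally, by the Cauchy–Schwarz inequality,

$$
\mathbb Et\ge\frac{(\mathbb ER^2)^2}{\mathbb E[R^2(\lambda^2+R^2)]}=\frac4{2\lambda^2+24}. \qquad∎
$$

### 5.2 The limiting distribution

**Theorem 11.** *Let $S$ be Gaussian and fix $\lambda>0$. For every $N$,*

$$
\big|\mathbb E\,\mathcal N(\lambda)-Nm(\lambda)/\pi\big|\le\tfrac12 .
$$

*As $N\to\infty$, the variable $(\mathcal N(\lambda)-Nm(\lambda)/\pi)/\sqrt N$ converges in law to a centred normal variable with variance $\sigma^2(\lambda)/\pi^2$. Almost surely, the empirical spectral distribution converges weakly to the law with density*

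$$
\rho(x)=\frac1\pi\int_0^\infty\frac{re^{-r}}{r^2+x^2}\,dr .
$$

*This is the Linnik law with characteristic function $1/(1+|s|)$.*

*Proof.* By Theorem 9, $|\mathcal N(\lambda)-\Theta(\lambda)/\pi|\le\frac12$, and $\Theta(\lambda)$ is a sum of $N$ independent copies of the bounded variable $\xi$. This gives the first two claims. Hoeffding's inequality and the Borel–Cantelli lemma give $\mathcal N(\lambda)/N\to m(\lambda)/\pi$ almost surely, simultaneously for all rational $\lambda>0$.

Let $C$ be a standard Cauchy variable independent of $R$. Then $\mathbb P(RC\ge\lambda)=m(\lambda)/\pi$. Negative levels follow by symmetry, so the limit is the law of $RC$. Its density is $\rho$, and its characteristic function is $\mathbb Ee^{-R|s|}=1/(1+|s|)$. ∎

## 6 Norm and condition number

### 6.1 The largest eigenvalues

Put $M_u=\max_k|u_k|$ and $M_v=\max_k|v_k|$. For Gaussian generators, $M_u/\sqrt{2\ln N}$ and $M_v/\sqrt{2\ln N}$ tend to $1$ in probability.

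**Theorem 12.** *Let $S$ be Gaussian and fix $j\ge1$. As $N\to\infty$,*

$$
\lambda_j=\frac N{(j-\frac12)\pi}+\mathcal O_{\mathbb P}(\sqrt N),\qquad\|S\|=\frac{2N}\pi+\mathcal O_{\mathbb P}(\sqrt N),\qquad\mathbb E\frac{\|S\|}{M_uM_v}\sim\frac N{\pi\ln N}.
$$

*Proof.* Let $s=(j-\frac12)\pi$ and $x_\pm=N/s\pm h\sqrt N$, with $h>0$ fixed. By Theorem 9, for $x>0$ we have $\lambda_j\ge x$ exactly when $\Theta(x)\ge s$. By (11),

$$
\mathbb E\,\Theta(x_\pm)=s\mp\frac{s^2h}{\sqrt N}+\mathcal O(1/N),\qquad\operatorname{Var}\Theta(x_\pm)\le\frac{4s^2+o(1)}N .
$$

Chebyshev's inequality gives $\limsup_N\mathbb P(\lambda_j\notin[x_-,x_+])\le8/(sh)^2$. This proves the first claim, and the second follows by symmetry.

Consequently $W=\|S\|\ln N/(NM_uM_v)$ tends to $1/\pi$ in probability. For the third claim it suffices to show that $\mathbb EW^2$ is bounded. If $M_u,M_v\ge\sqrt{\ln N}$, then $W\le\|S\|_F/N$, and $\mathbb E\|S\|_F^2=N^2$. The complementary event has probability at most $2e^{-N^{1/3}}$ for large $N$. On it we use $W\le\ln N$, which holds because $\|S\|\le NM_uM_v$. ∎

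### 6.2 The condition number

**Theorem 13.** *Let $S$ be Gaussian and $\kappa(S)=\|S\|\,\|S^{-1}\|$. For every $y>0$, as $N\to\infty$,*

$$
\mathbb P\big(\|S^{-1}\|\le yN\ln N\big)\to e^{-2/(\pi y)},\qquad\mathbb P\big(\kappa(S)\le yN^2\ln N\big)\to e^{-4/(\pi^2y)} .
$$

*Proof.* Almost surely $S^{-1}$ is the matrix $T$ of Proposition 2. We first show that its diagonal determines its norm.

For $1\le k<N$, given $w_k$, the variable $\delta_k$ is centred normal with variance $\|w_k\|^2$. Its density is therefore at most $(2\pi)^{-1/2}\,\mathbb E\|w_k\|^{-1}=\frac12$. A union bound gives $\max_{1\le k<N}1/|\delta_k|=\mathcal O_{\mathbb P}(N)$. The entry $T_{NN}=v_{N-1}/(v_N\delta_{N-1})$ has the same law for all $N\geq 2$. Hence

$$
\|T\|=\max_{k<N}|T_{kk}|+\mathcal O_{\mathbb P}(N). \tag{13}
$$

Let $\varphi_k$ be the polar angle of $w_k$, and put $R_k=\|w_k\|^2/2$ and $C_k=\cot(\varphi_k-\varphi_{k+1})$. The addition formula for the sine gives

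$$
T_{kk}=\frac{C_{k-1}+C_k}{2R_k}.
$$

The differences $\varphi_k-\varphi_{k+1}$, for $0\le k<N$, are independent and uniform modulo $2\pi$. So $C_0,\dots,C_{N-1}$ are independent standard Cauchy variables. They are also independent of the standard exponential variables $R_1,\dots,R_N$.

For $x>1$ and $1\le k<N$, let $E_k=\{|T_{kk}|>x\}$. These events satisfy the independence assumption of (5). The average of two independent standard Cauchy variables is standard Cauchy, so

$$
p(x):=\mathbb P(E_k)=\mathbb P(|C_0|>xR_1)=\frac2\pi\int_0^\infty e^{-r}\arctan\frac1{xr}\,dr=\frac{2\ln x}{\pi x}+\mathcal O(1/x).
$$

Given $C_k$, the events $E_k$ and $E_{k+1}$ are independent. The event $E_k$ requires $|C_{k-1}|>xR_k$ or $|C_k|>xR_k$. Its conditional probability is thus at most $p(x)+\min\{1,|C_k|/x\}$, and the same bound holds for $E_{k+1}$. Therefore

$$
\mathbb P(E_k\cap E_{k+1})\le2p(x)^2+2\,\mathbb E\min\{1,C_k^2/x^2\}=\mathcal O(1/x).
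$$

Take $x=yN\ln N$. Then $(N-1)p(x)\to2/(\pi y)$, and the right-hand side of (5) is $\mathcal O(1/\ln N)$. Together with (13), this proves the first limit. The second follows because $\|S\|/N\to2/\pi$ in probability. ∎

## 7 Eigenvectors

### 7.1 A decay bound

The product formula (9) gives a bound with explicit constants at every size.

**Theorem 14.** *Let $S$ be Gaussian and $1\le k<l\le N$. For every Borel function $f\ge0$,*

$$
\mathbb E\sum_jf(\lambda_j)\,|x_j(k)x_j(l)|\le\frac12\int_{\mathbb R}f(\lambda)\exp\Big(-\frac{l-k-1}{2\lambda^2+24}\Big)d\lambda .
$$

*Proof.* The left-hand side is the integral of $f$ against a finite symmetric measure, which has no atom at $0$ by Theorem 7. It therefore suffices to treat continuous $f\ge0$ with compact support in $(0,\infty)$.

For $0<\varepsilon<\pi/2$, let $\chi_\varepsilon$ equal $1/(2\varepsilon)$ within distance $\varepsilon$ of $\frac\pi2+\pi\mathbb Z$, and $0$ elsewhere. Its integral over any interval of length $\pi$ is $1$. On $\Omega$, the function $f|X_kX_l|/\|X\|^2$ is continuous and equals $f(\lambda_j)|x_j(k)x_j(l)|$ at each positive eigenvalue. The substitution $\theta=\Theta(\lambda)$ and (10) give

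$$
\sum_jf(\lambda_j)|x_j(k)x_j(l)|=\lim_{\varepsilon\to0}\int_0^\infty f(\lambda)\frac{|X_kX_l|}{|Y_N|^2}\,\chi_\varepsilon(\Theta)\,d\lambda .
$$

By Fatou's lemma and Tonelli's theorem, it is enough to bound the expectation of the integrand at fixed $\lambda$, uniformly in $\varepsilon$. By (9),

$$
\frac{|X_kX_l|}{|Y_N|^2}=\frac{|a_k|}{|\zeta_k|}\cdot\prod_{k<n<l}\frac\lambda{|\zeta_n|}\cdot\frac{\lambda|a_l|}{|\zeta_l|^2}\cdot\prod_{n>l}\frac{\lambda^2}{|\zeta_n|^2}. \tag{14}
$$

We integrate first over $(a,b)=(a_l,b_l)$, with the other pairs $(a_n,b_n)$ fixed. Then $\Theta=\theta+\xi$ for a constant $\theta$. For fixed $a\ne0$, the map $b\mapsto\xi$ is a bijection from $\mathbb R$ onto $(0,\pi)$, with $b=\lambda/a-a\cot\xi$ and $|\partial\xi/\partial b|=|a|^3/|\zeta|^2$. Hence

$$
\mathbb E\Big[\frac{\lambda|a|}{|\zeta|^2}\chi_\varepsilon(\theta+\xi)\Big]=\int_0^\pi\chi_\varepsilon(\theta+\xi)\,G(\xi)\,d\xi,
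$$

where

$$
G(\xi)=\frac{e^{\lambda\cot\xi}}{2\pi}\int_{\mathbb R}\exp\Big(-\frac{a^2}{2\sin^2\xi}-\frac{\lambda^2}{2a^2}\Big)\frac{\lambda\,da}{a^2}=\frac{e^{-\lambda\tan(\xi/2)}}{\sqrt{2\pi}} .
$$

The last equality uses $s=\lambda/a$ and the second integral in (4). So this expectation is at most $(2\pi)^{-1/2}$ for every $\theta$.

The remaining factors of (14) are independent. For fixed $a$, the variable $|b-\lambda/a|$ is stochastically larger than $|b|$. Thus

$$
\mathbb E\frac{|a|}{|\zeta|}=\mathbb E\big(a^2+(b-\lambda/a)^2\big)^{-1/2}\le\mathbb E(a^2+b^2)^{-1/2}=\sqrt{\pi/2}.
$$

The two products in (14) are handled by (12). Since $\sqrt{\pi/2}\,(2\pi)^{-1/2}=\frac12$, the bound follows. ∎

Taking $f=|h|$ bounds the entries $\mathbb E|h(S)_{kl}|$ of a matrix function $h(S)$, with no smoothness assumption on $h$.

### 7.2 The localization threshold

**Theorem 15.** *There is an absolute constant $A$ such that, with probability $1-\mathcal O(1/N)$, a Gaussian one-pair matrix has both of the following properties.*

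*(i) For every $j$ with $|\lambda_j|\le\sqrt N$, there is an index $k_j$ such that*

$$
|x_j(l)|\le N^4\exp\Big(-\frac{|l-k_j|}{2\lambda_j^2+24}\Big)\qquad\text{for all }l.
$$

*(ii) For every $j$ with $|\lambda_j|\ge\sqrt{AN\ln N}$, we have $\max_lx_j(l)^2\le12\ln N/N$.*

*Proof.* (i) For each $k<l$, apply Theorem 14 to the function $f_{kl}$ that equals $\exp\big((l-k-1)/(2\lambda^2+24)\big)$ for $|\lambda|\le\sqrt N$ and vanishes elsewhere. Summing gives

$$
\mathbb E\sum_{k<l}\sum_jf_{kl}(\lambda_j)|x_j(k)x_j(l)|\le\tfrac12N^{5/2}.
$$

With probability at least $1-1/N$, every term of this sum is at most $\frac12N^{7/2}$. Choose $k_j$ with $|x_j(k_j)|\ge N^{-1/2}$. Since $e^{1/24}<2$, the claim follows.

(ii) By symmetry it suffices to consider positive eigenvalues. Put $z=1/\lambda$, $z_0=(AN\ln N)^{-1/2}$ and $\hat Y_k(z)=z^kY_k(1/z)$. The functions

$$
|\hat Y_k|^2-1\quad(0\le k<N)\qquad\text{and}\qquad\frac1N\sum_{k=1}^N\big(w_k^T\hat Y_{k-1}\big)^2-1 \tag{15}
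$$

are polynomials in $z$ of degree less than $2N$.

Fix $z\in(0,z_0]$. By (9), $\ln|\hat Y_k|$ is the sum of the independent variables $\ln(|\zeta_n|/\lambda)$, $n\le k$. Each has mean in $[0,z^2]$, by (11). Each is also bounded in modulus by $z\|w_n\|^2$, because $I+zJw_nw_n^T$ and its inverse $I-zJw_nw_n^T$ have norm at most $1+z\|w_n\|^2$.

Apply (6) with $b=2z$ and $s=1/100$. For a sufficiently large absolute constant $A$ and all large $N$, we obtain

$$
\mathbb P\big(\big|\ln|\hat Y_k|\big|>1/50\big)\le2N^{-5}.
$$

Again by (6), $N^{-1}\sum_ka_k^2\in[0.9,1.1]$ outside an event of probability exponentially small in $N$. Since $(w_k^T\hat Y_{k-1})^2=a_k^2|\hat Y_{k-1}|^2$, all the polynomials (15) have modulus at most $\frac14$ at $z$, with probability $1-\mathcal O(N^{-4})$.

With probability $1-\mathcal O(N^{-2})$, this holds at all the points $nz_0/(16N^2)$, $1\le n\le16N^2$. By Markov's polynomial inequality, the maximum modulus on $[0,z_0]$ is at most twice the maximum at these points. So all the polynomials (15) are bounded by $\frac12$ on $[0,z_0]$.

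Finally, $\max_k\|w_k\|^2\le4\ln N$ with probability at least $1-1/N$. Since $X_l=\lambda^{N-1}w_l^T\hat Y_{l-1}$, at any eigenvalue $\lambda_j\ge1/z_0$ we get

$$
x_j(l)^2=\frac{X_l^2}{\|X\|^2}\le\frac{\frac32\cdot4\ln N}{N/2}=\frac{12\ln N}N. \qquad∎
$$

By (i), an eigenvector with $|\lambda_j|\le\sqrt N$ has all but $1/N$ of its squared norm on $\mathcal O((1+\lambda_j^2)\ln N)$ consecutive indices. This window has length $o(N)$ when $|\lambda_j|=o(\sqrt{N/\ln N})$. Parts (i) and (ii) therefore place the threshold at $\sqrt N$, up to logarithmic factors.

## 8 Consequences for block encoding

For $N$ a power of two, the factorization-based encoding of [1] has scaling factor

$$
\alpha_{\rm fact}=\frac{2N^2M_u^2M_v}{(1-\pi^{-2})^2\min_k|u_k|}.
$$

For comparison, the standard entrywise encoding of a dense matrix has scaling factor $N$ times a bound on the entries [15, Lemma 3.2]. An entry of $S$ is the product of one entry of $u$ and one of $v$, so this gives $\alpha_{\rm entry}=NM_uM_v$.

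**Proposition 16.** *Let $S$ be Gaussian, let $R$ be a standard exponential variable, and let $N\to\infty$ through powers of two. Then*

$$
\frac{\alpha_{\rm fact}}{\|S\|\,N^2(\ln N)^{3/2}}\to\frac{4\sqrt\pi}{(1-\pi^{-2})^2R}\ \text{ in law},\qquad\frac{\alpha_{\rm entry}}{\|S\|\ln N}\to\pi\ \text{ in probability}.
$$

*For deterministic unit vectors $\psi=\psi_N$, every exact block encoding of $S$ has success probability $\|S\psi\|^2/\alpha^2=\mathcal O_{\mathbb P}(1/N)$ on input $\psi$.*

*Proof.* We have $\mathbb P(N\min_k|u_k|>x)\to e^{-x\sqrt{2/\pi}}$, so $N\min_k|u_k|\to\sqrt{\pi/2}\,R$ in law. The two limits follow from Theorem 12, the asymptotics of $M_u$ and $M_v$, and Slutsky's theorem.

The entries $S_{kl}$ with $k\le l$ are orthonormal random variables. Hence $\mathbb ES^2=NI$ and $\mathbb E\|S\psi\|^2=N$. An exact encoding has $\alpha\ge\|S\|$, and Theorem 12 gives the last claim. ∎

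When the generator-dependent factors are treated as constants, as in the discussion in [1], the scaling factor $\alpha_{\rm fact}$ exceeds the norm by a factor of order $N$. On Gaussian inputs the excess is of order $N^2(\ln N)^{3/2}$, mainly because $\min_k|u_k|$ is of order $1/N$.

Our results also bear on the two experimental observations of [1]. By Theorem 12, the average norm with normalized generators has a slope that decays like $1/(\pi\ln N)$, so it is not asymptotically linear. By Theorem 13, the median condition number is asymptotic to $4N^2\ln N/(\pi^2\ln2)$. At $N=128$ this expression is about $4.6\cdot10^4$, within the reported range. The comparison is only indicative, since the error terms in Theorem 13 decay logarithmically.

Finally, $\alpha\|S^{-1}\|\ge\kappa(S)$ for every exact encoding. On this ensemble, no choice of exact encoding brings that parameter below order $N^2\ln N$.

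## 9 Conclusions

The Gaussian one-pair ensemble has an explicit joint eigenvalue density at every size, and its counting function at a fixed positive level is a rounded random walk. Both facts come from the recurrence (1). Each step of the recurrence adds a rank-one term to a Bezoutian, which gives the density. Each step also has a rotation-invariant law, which gives the walk. Together with the tridiagonal inverse, these tools yield the limiting spectrum, the norm, the condition number and the localization threshold.

We have not determined the local eigenvalue statistics. The window $|\lambda|\asymp\sqrt N$ is the most interesting one, since the eigenvectors change character there and (8) offers an exact starting point. It also remains open whether a formula like (8) exists for semiseparable matrices of higher rank.
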